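\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\At}{\widetilde{\mathbb A}}
\newcommand{\Id}{\mathbb I}
\newcommand{\eps}{\varepsilon}
\newcommand{\lp}{{\ell'}}
\newcommand{\kp}{{\kappa'}}
\newcommand{\re}{\operatorname{Re}}

\title[BURA of the square root in closed form]
{The best uniform rational approximant of the square root on an arbitrary
interval in closed form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
BURA methods for spectral fractional elliptic equations need the poles and
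residues of the best uniform rational approximation of $t^\alpha$. These are
obtained numerically from a nonlinear min-max problem. We solve this problem
exactly for $\alpha=1/2$, on every interval $[a,b]$ with $0\le a<b$, for the
types $(k,k)$ and $(k+1,k)$ and all $k$. The poles and residues are elementary
functions of the eigenvalues of one explicit $k\times k$ matrix built from
Jacobi elliptic functions. The error is $(\sqrt a+\sqrt b)/2$ times a product
of two elliptic moduli. The only parameter is the unique root of a scalar
equation, and it is explicit if $a=0$. This is the counterpart, for the absolute
error, of Zolotarev's solution for the relative error. As special cases we
obtain the best diagonal rational approximants of $|x|$ on $[-1,1]$, whose
coefficients turn out to be expressible by radicals, and the optimal rational
scheme of degree $k$ for the inverse square root of a positive definite matrix
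with given spectral bounds.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Fractional powers and the P-BURA method}
Let $\At$ be a symmetric positive definite matrix with extreme eigenvalues
$\lambda_1<\lambda_N$, for example a discretized second order elliptic operator.
For the equation $\At^\alpha\widetilde u_h=\widetilde f_h$, $0<\alpha<1$,
Harizanov, Lazarov, Marinov, Margenov and Pasciak \cite{HLMMP} introduced the
P-BURA approximation
\begin{equation}\label{pbura}
\widetilde w_h=\lambda_1^{-\alpha}r_{\alpha,k}(\lambda_1\At^{-1})\widetilde f_h .
\end{equation}
Here $r_{\alpha,k}$ is the best uniform rational approximation (BURA) of type
$(k,k)$ to $t^\alpha$ on $[0,1]$. The scheme costs $k$ shifted solves, preserves
positivity for $M$-matrices, and has an error bound independent of the mesh.

Its weak point, as stressed in \cite{HLMMP}, is that $r_{\alpha,k}$ is known only
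as the output of a delicate nonlinear iteration. Moreover, only the interval
$[\lambda_1/\lambda_N,1]$ matters in \eqref{pbura}, and taking advantage of this
requires a new min-max computation for each condition number. Quadrature
schemes such as \cite{BP} are not optimal, but their coefficients are given by
formulas.

We show that for $\alpha=1/2$ the optimal coefficients are also given by
formulas. This is the exponent of the Dirichlet-to-Neumann map of a
half-cylinder, and of Newman's problem of approximating $|x|$.

\subsection{Existing results on the best approximation}
Let $\mathcal R_{m,k}$ be the set of real rational functions with numerator
degree at most $m$ and denominator degree at most $k$. We study
\begin{equation}\label{problem}
E_{m,k}[a,b]=\min_{r\in\mathcal R_{m,k}}\|r(t)-\sqrt t\|_{L^\infty[a,b]},
\qquad 0\le a<b .
\end{equation}
Earlier work falls into four groups.

(1) \emph{Exact solutions.} Zolotarev \cite{Zol} (see \cite{Akh,Braess}) found
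the approximants of types $(k,k)$ and $(k+1,k)$ which minimize the
\emph{relative} error when $a>0$. Two related problems on the unit circle are
reduced to his solution in \cite{GN}. Zolotarev's functions do not solve
\eqref{problem}, and they degenerate as $a\to0$.

(2) \emph{Asymptotics.} Newman \cite{New} discovered the root-exponential decay
of the error for $a=0$. Stahl \cite{St92} proved that
$E_{k,k}[0,1]\sim 8e^{-\pi\sqrt{2k}}$, as conjectured in \cite{VRC}. He also
described the poles asymptotically \cite{St94} and treated all exponents
\cite{St03}. For sharp asymptotics for analytic functions see \cite{Apt}.

(3) \emph{Near-best constructions.} Explicit interpolation points for Markov
functions are analyzed in \cite{BBL}. Preassigned poles with the optimal
root-exponential rate are studied in \cite{HHT,XXYZ}.

(4) \emph{Iterative computation.} The Remez algorithm was used in very high
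precision in \cite{VRC}. More robust iterations, based on barycentric
representations, are given in \cite{FNTB,Hof}.

We know of no published formula for the minimizer in \eqref{problem} for
general $k$, on any interval.

\subsection{The closed form}\label{ss:main}
Throughout the paper,
\[
k\ge0,\qquad m\in\{k,k+1\},\qquad n=m+k+1,\qquad p=n-2k\in\{1,2\}.
\]
Thus $n$ determines the type, and $p=1$ is the diagonal case.

For $\tau$ in the upper half-plane, let $\theta_i(y)$ be Jacobi's theta
functions with nome $e^{i\pi\tau}$, and write $\theta_i=\theta_i(0)$. The
modulus, the complementary modulus and the quarter period are
\[
\kappa=\theta_2^2/\theta_3^2,\qquad \kp=\theta_4^2/\theta_3^2,\qquad
K=\tfrac\pi2\theta_3^2 .
\]
The argument is $\tau$ unless another one is shown. We set
\begin{equation}\label{params}
\ell=\kappa(n\tau),\quad \lp=\kp(n\tau),\quad \mu=\frac{nK(n\tau)}{K},\qquad
\delta=\kappa\lp,\quad \eps=\kp\ell .
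\end{equation}
The values of the Jacobi functions at the points $jK/n$ are
\[
\sn_j=\frac{\theta_3\,\theta_1(y_j)}{\theta_2\,\theta_4(y_j)},\quad
\cn_j=\frac{\theta_4\,\theta_2(y_j)}{\theta_2\,\theta_4(y_j)},\quad
\dn_j=\frac{\theta_4\,\theta_3(y_j)}{\theta_3\,\theta_4(y_j)},\qquad
y_j=\frac{\pi j}{2n}.
\]
Split $\{1,\dots,n-1\}$ into the set $I$ of the $k$ indices with the parity of
$n$ and the set $J$ of the other $m$ indices. Define the $k\times k$ matrix
\begin{equation}\label{M}
M=\frac{4\kappa}{\lp\mu^2}\,HH^{T},\qquad
H_{ij}=\frac{\sn_i\cn_i\,\sn_j\dn_j}{\sn_j^2-\sn_i^2},\quad i\in I,\ j\in J,
\end{equation}
where the transpose is taken without conjugation. The denominators do not
vanish. All these quantities are therefore holomorphic in $\tau$, and they are
real on the imaginary axis. Finally, let
\[
\Gamma_n=\{iy:\ y\ge n^{-1/2}\}\ \cup\
\{\tau:\ |\tau|=n^{-1/2},\ 0\le\re\tau\le\tfrac1{2n},\ \operatorname{Im}\tau>0\}.
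\]
This path comes down the imaginary axis, turns onto a circle, and ends at
\[
\tau_n=\frac{1+i\sqrt{4n-1}}{2n}.
\]

\begin{theorem}\label{main}
Let $0\le a<b$, $k\ge0$, $m\in\{k,k+1\}$ and $s=(\sqrt a+\sqrt b)/2$. There is
exactly one $\tau\in\Gamma_n$ with
\begin{equation}\label{scalar}
\delta(\tau)=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a},
\end{equation}
and $\tau=\tau_n$ if $a=0$. For this $\tau$ the following statements hold.
\begin{enumerate}
\item[(i)] $E_{m,k}[a,b]=s\,\eps=s\,\kp\ell$.
\item[(ii)] The eigenvalues $v_1,\dots,v_k$ of $M$ are simple and lie in
$(0,\delta)$.
\item[(iii)] Let $B(v)=\prod_{j=1}^k(v-v_j)/(1-v_jv)$. The best approximant is
$r(t)=sR(t/s^2)$, where
\[
R\big(|1-\delta v|^2\big)=\big|1-\delta v+\eps v^pB(v)^2\big|
\qquad\text{for } |v|=1 .
\]
\item[(iv)] The partial fraction form of $R$ is
\begin{equation}\label{pf}
R(x)=c_0+c_\infty x+\sum_{j=1}^k\frac{c_jx}{x+\omega_j},
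\end{equation}
with
\begin{align*}
\omega_j&=\frac{(1-\delta v_j)(\delta-v_j)}{v_j},\qquad
c_0=\Big(\eps^2+\frac{\eps(1-\delta^2)}{\delta^pB(\delta)^2}\Big)^{1/2},\\
c_j&=\frac{\delta(1-v_j^2)^2\sqrt{\eps(1-\delta v_j)}}{\omega_j\,v_j^{2+p/2}}
\prod_{i\ne j}\frac{1-v_iv_j}{|v_i-v_j|}.
\end{align*}
Here $c_\infty=0$ if $m=k$, and $c_\infty=\sqrt\eps/(\delta v_1\cdots v_k)$ if
$m=k+1$.
\end{enumerate}
\end{theorem}

Zolotarev's theorem can be stated in the same notation. There one chooses an
imaginary $\tau$ for which $\kappa$ equals the right side of \eqref{scalar}. The
relative error is then $\ell$, and the poles correspond to the numbers
$\kappa\sn_i^2$, $i\in I$. For the absolute error, $\kappa$ is replaced by
$\kappa\lp$, $\ell$ is replaced by $\kp\ell$, and the numbers $\kappa\sn_i^2$
are replaced by the eigenvalues of $M$. In addition, $\tau$ leaves the imaginary
axis when $b/a$ is large.

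\subsection{Organization of the paper and contributions}
Section \ref{s:basic} reduces \eqref{problem} to finding a Blaschke product $B$
for which $1-\delta v+\eps v^pB^2$ is the square of a rational function with no
zeros in the unit disk. Section \ref{s:square} produces such a square from
Zolotarev's function. Section \ref{s:proof} proves Theorem \ref{main}, first for
short intervals and then by continuation in $\tau$. Section \ref{s:impl} gives
the consequences for P-BURA and for $|x|$, and some examples.

The main contribution is the finite formula for the approximant itself, on every
interval. Two known ideas guided its derivation. Error curves of constant
modulus on a circle are the basis of the Carath\'eodory--Fej\'er method
\cite{TG}, which in general gives only near-best approximations. The fact that
an isogeny between two elliptic curves yields sections of elliptic fibrations
related to their Kummer surface is familiar in algebraic geometry
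\cite{Shioda,KS}. Section \ref{s:square} computes such a section by Abel's
method of adding points, but it uses no theory of K3 surfaces.

\section{Basic properties of the best approximation}\label{s:basic}

The substitution $t=s^2x$ turns \eqref{problem} into the same problem on
\[
\Delta_\delta=[(1-\delta)^2,(1+\delta)^2],\qquad 0<\delta\le1,
\]
where $\delta$ is the right side of \eqref{scalar}. We write $e_n(\delta)$ for
the best error of type $(m,k)$ on $\Delta_\delta$, so that
$E_{m,k}[a,b]=s\,e_n(\delta)$. In this section $\delta$ and $\eps$ are free
parameters.

We use Chebyshev's theorem in the following form \cite{Braess}. The best
approximant exists and is unique. A nonzero function $P/Q$ in lowest terms is
best if and only if its error attains its maximum modulus with alternating signs
at $n+1-d$ or more points, where $d=\min(m-\deg P,\,k-\deg Q)$.

\subsection{Partial fractions}
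The next facts are known (compare \cite[Section 2.1]{HLMMP}). For the square
root they have a short proof.

\begin{proposition}\label{foster}
The best approximant $R$ on $\Delta_\delta$ has the form \eqref{pf}, with
distinct $\omega_j>0$ and with $c_0,\dots,c_k>0$. Further, $c_\infty=0$ if $p=1$
and $c_\infty>0$ if $p=2$. For $n\ge3$ we have $e_n(\delta)<e_{n-2}(\delta)$.
\end{proposition}

\begin{proof}
Write $R=P/Q$ in lowest terms. The nonzero polynomial $P(y^2)-yQ(y^2)$ has
degree at most $n-2d$. By alternation it has at least $n-d$ positive zeros.
Hence $d=0$, which gives the last assertion, and there are exactly $n$ zeros
$\eta_i>0$. It follows that
\[
G(y):=\frac{R(y^2)-y}{R(y^2)+y}=\prod_{i=1}^n\frac{\eta_i-y}{\eta_i+y}.
\]
Thus $R(y^2)/y=(1+G)/(1-G)$ is odd, has degree $n$, and has positive real part
for $\re y>0$. Its poles are therefore simple, lie on the extended imaginary
axis, and have positive coefficients. There is a pole at $0$, since $G(0)=1$.
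There is a pole at $\infty$ exactly when $n$ is even, since
$G(\infty)=(-1)^n$. The remaining poles form $k$ conjugate pairs. This gives
\eqref{pf}.
\end{proof}

\subsection{A sufficient condition for optimality}
We put
\[
x(v)=(1-\delta v)(1-\delta/v).
\]
On the unit circle $x(v)=|1-\delta v|^2$, and the upper semicircle is mapped
monotonically onto $\Delta_\delta$. The rational functions of $x$ are exactly
the rational functions of $v$ that are invariant under $v\mapsto1/v$.

\begin{lemma}\label{verify}
Let $0<\delta\le1$ and $\eps>0$, and let $B$ be a Blaschke product of degree $k$
with real coefficients. Suppose that
\begin{equation}\label{square}
F(v)^2=1-\delta v+\eps v^pB(v)^2
\end{equation}
for a real rational function $F$ without zeros in $|v|<1$. Then $F$ has no zeros
on $|v|=1$, the function $R$ defined by $R(x(v))=F(v)F(1/v)$ is the best
approximant of type $(m,k)$ on $\Delta_\delta$, and $e_n(\delta)=\eps$.
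\end{lemma}

\begin{proof}
The finite poles of $F$ are those of $B$, with the same multiplicities. Let
$i\ge0$ be the order of the pole of $B$ at $\infty$. If $p=2$, then $F$ has a
pole of order $i+1$ there. If $p=1$, then $i=0$ and $F(\infty)$ is finite,
because a square has no pole of odd order. So $F$ has $m$ poles, all outside the
closed unit disk, and at most $k$ of them are finite. Hence
$R\in\mathcal R_{m,k}$.

Put $g=\eps v^pB^2/(1-\delta v)$, so that $F^2=(1-\delta v)(1+g)$. On the circle
we have
\begin{equation}\label{triangle}
R=|F|^2=\sqrt x\,|1+g|,\qquad \sqrt x\,|g|=\eps .
\end{equation}
The triangle inequality gives $|R-\sqrt x|\le\eps$. At $v=1$ we have
$R-\sqrt x=\eps$, since $F(1)^2=1-\delta+\eps$.

Let $\beta(\vartheta)=\arg g(e^{i\vartheta})$ for $0<\vartheta\le\pi$. The
argument of $B$ is nondecreasing, and $\re\frac{\delta v}{1-\delta v}\ge-\frac12$.
Hence $\beta'\ge p-\frac12>0$. Moreover $\beta(\pi)=n\pi$, while $\beta(0+)$ is
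$0$ for $\delta<1$ and $\pi/2$ for $\delta=1$. In particular $1+g$ has no
multiple zero on the circle, and so $F$ has no zero there.

We claim that $g$ takes no value in $(-\infty,-1)$ on the upper semicircle. The
function $F$ is real and has no zeros or poles in the closed disk. Therefore the
continuous argument of $1+g=F^2/(1-\delta v)$ starts at $\beta(0+)$ and ends at
$0$. It is an odd multiple of $\pi$ exactly where $g<-1$, and at such a point
its derivative is $\beta'g/(1+g)>0$. Consequently it cannot reach $-\pi$, and if
it reached $\pi$ it could not return to $0$. This proves the claim.

At the point where $\beta=j\pi$, $j=1,\dots,n$, we thus have $g>0$ for even $j$
and $-1<g<0$ for odd $j$. By \eqref{triangle}, $R-\sqrt x=(-1)^j\eps$ there.
Together with $v=1$ this gives $n+1$ alternation points.
\end{proof}

\section{Construction of the perfect square}\label{s:square}

In this section $\tau$ is imaginary, so $\kappa,\kp,\ell,\lp\in(0,1)$, and
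$\delta,\eps$ are given by \eqref{params}. The letter $v$ denotes an
indeterminate. We write
\[
D(v)=\det(v\Id-M),\qquad D^*(v)=\det(\Id-vM).
\]
The matrix $H$ is a diagonally scaled Cauchy matrix and has rank $k$. Hence $M$
is positive definite.

\subsection{Zolotarev's function}
We recall the transformation of order $n$, see \cite{Akh}. Let $iK'=\tau K$. For
the lattice generated by $2K$ and $4iK'$, the functions $d=\dn(w,\kappa)$ and
$Z=\dn(\mu w,\ell)$ are even elliptic functions of $w$, of orders $2$ and $2n$.
Both change sign under $w\mapsto w+2iK'$, and both have a simple pole at $iK'$.
So $Z$ is an odd real rational function of $d$, of degree $n$, with a simple
pole at infinity. With $z=d^2$ we can therefore write
\begin{equation}\label{UV}
Z^2=\frac{U(z)}{V(z)},\qquad U=z^{2-p}U_0^2,\quad V=z^{p-1}V_0^2,\quad
W:=U_0V_0=\frac{VZ}{d}.
\end{equation}
Here $U_0$ and $V_0$ are polynomials, $U$ is monic of degree $n$, and $V$ and
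$W$ have degree $n-1$.

Let $z_j=\dn_j^2$, so that $1=z_0>z_1>\dots>z_n=\kp^2$. At $d=\dn_j$ we have
$Z=1$ for even $j$ and $Z=\lp$ for odd $j$. For $0<j<n$ these are critical
points of $Z$. Put
\[
\Pi_I=\prod_{i\in I}(z-z_i),\qquad \Pi_J=\prod_{j\in J}(z-z_j),\qquad
\Pi=(z-z_n)\Pi_I\Pi_J .
\]
Counting zeros gives
\begin{equation}\label{ST}
U-V=(z-1)S,\qquad U-\lp^2V=T,
\end{equation}
where
\[
(S,T)=\begin{cases}
\big(\Pi_J^2,\ (z-z_n)\Pi_I^2\big),&p=1,\\[2pt]
\big((z-z_n)\Pi_I^2,\ \Pi_J^2\big),&p=2.
\end{cases}
\]
For $1\le j\le n$, the point $z_j$ is a zero of $S$ if $j$ is even and a zero of
$T$ if $j$ is odd. In both cases $(z-z_n)ST=\Pi^2$.

\subsection{An interpolation problem}
Let $X_j=\kappa\sn_j^2=(1-z_j)/\kappa$. We seek polynomials $\Phi(z)$ and
$\Psi(z)$ over $\R(v)$, of degrees at most $m$ and $k$, such that
$\Phi(z_n)=\Pi_J(z_n)$ and
\begin{equation}\label{interp}
\begin{aligned}
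\Phi(z_j)&=g_j\Psi(z_j),& g_j&=X_j^{p-1}\dn_j,&& j\in J,\\
\Phi(z_i)&=v\,g_i\Psi(z_i),& g_i&=X_i^{p-2}\dn_i,&& i\in I\cup\{n\}.
\end{aligned}
\end{equation}

\begin{lemma}\label{l:interp}
This problem has a unique solution. The function $\rho(v)=\Phi(0)/\Pi_J(0)$
satisfies $\rho(1/v)=N(v)/D^*(v)$, where $N$ is a real polynomial with
$\deg N\le m$ and $N(0)=1$.
\end{lemma}

\begin{proof}
We take as unknowns the coefficients in
\[
\frac{\Phi}{(z-z_n)\Pi_J}=\frac1{z-z_n}+\sum_{j\in J}\frac{\phi_j}{z-z_j},\qquad
\frac{\Psi}{(z-z_n)\Pi_I}=\frac{\psi_n}{z-z_n}+\sum_{i\in I}\frac{\psi_i}{z-z_i}.
\]
The condition at $z_n$ says that $\psi_n$ is a fixed real multiple of $1/v$. Let
$C_{ij}=1/(z_i-z_j)$, and let $G_I$ and $G_J$ be the diagonal matrices with
entries
\[
\gamma_i=\frac{\Pi_J(z_i)}{g_i\Pi_I'(z_i)}\quad(i\in I),\qquad
\gamma_j=-\frac{g_j\Pi_I(z_j)}{\Pi_J'(z_j)}\quad(j\in J).
\]
The remaining conditions read
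\[
\phi=G_JC^T\psi+v^{-1}\mathbf e,\qquad v\psi=G_IC\phi+\mathbf f,
\]
with real vectors $\mathbf e,\mathbf f$ independent of $v$. Eliminating $\psi$,
we get
\begin{equation}\label{linsys}
(v\Id-G_JC^TG_IC)\,\phi=\mathbf e+G_JC^T\mathbf f .
\end{equation}
The determinant of this system is $v^{m-k}\det(v\Id-G_ICG_JC^T)\ne0$.

We now compute the weights. Let $\chi(w)=\cn(\mu w,\ell)/\sn(\mu w,\ell)$. By
\eqref{ST}, $\chi^2=(Z^2-\lp^2)/(1-Z^2)=T/((1-z)S)$. Also
$1-z=\kappa^2\sn^2w$ and $z-z_n=\kappa^2\cn^2w$. Fixing the sign at small $w>0$
gives
\[
\chi=\frac{\cn w}{\sn w}\,\frac{\Pi_I}{\Pi_J}\quad(p=1),\qquad
\chi=\frac{1}{\kappa^2\sn w\cn w}\,\frac{\Pi_J}{\Pi_I}\quad(p=2).
\]
At $w=jK/n$, the function $\chi$ has residue $1/\mu$ if $j$ is even, and
$1/\chi$ has residue $-1/(\lp\mu)$ if $j$ is odd. Since
$dz/dw=-2\kappa^2\sn w\cn w\dn w$, we find
\[
\begin{aligned}
\gamma_i&=\frac{2\kappa^3}{\lp\mu}\sn_i^2\cn_i^2,&
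\gamma_j&=\frac{2\kappa^2}{\mu}\sn_j^2\dn_j^2&&(p=1),\\
\gamma_i&=-\frac{2\kappa^4}{\mu}\sn_i^2\cn_i^2,&
\gamma_j&=-\frac{2\kappa}{\lp\mu}\sn_j^2\dn_j^2&&(p=2).
\end{aligned}
\]
Moreover $z_i-z_j=\kappa^2(\sn_j^2-\sn_i^2)$. In both cases, therefore,
$G_ICG_JC^T$ is conjugate to $M$ by $\operatorname{diag}(\sn_i\cn_i)$, and the
determinant of \eqref{linsys} is $v^{m-k}D(v)$.

Finally, $\rho=1+z_n\sum_j\phi_j/z_j$. By Cramer's rule $v^{m-k}D\rho$ is a
monic real polynomial of degree $m$. Replacing $v$ by $1/v$ completes the proof.
\end{proof}

\subsection{Two squares}

\begin{lemma}\label{l:two}
Let $h=\rho^2-1+\delta/v$. Then $v^ph$ and $v^p\big(\eps^2+(1-\delta v)h\big)$
are squares in $\CC(v)$.
\end{lemma}

\begin{proof}
We work with polynomials in $z$ over $\CC(v)$. Put
\[
\sigma=\delta v,\qquad \zeta_1=1-\sigma,\qquad \zeta_2=1-\sigma/\lp^2,\qquad
P=T+\sigma S .
\]
The polynomial $P$ has degree $n$ and is coprime to $S$ and to $z$. Solving
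\eqref{ST} for $U$ and $V$ gives
\begin{equation}\label{modP}
\ell^2V=P+(\zeta_1-z)S,\qquad \ell^2U=P+\lp^2(\zeta_2-z)S .
\end{equation}

Let $(A_0,A_2)=(\Psi,\Phi)$ if $p=1$, and $(A_0,A_2)=(\Phi,vz\Psi)$ if $p=2$.
Both polynomials have degree at most $m$. For either value of $p$,
\eqref{interp} says that at $z_j$, $1\le j\le n$,
\begin{equation}\label{nodes}
A_2=\dn_jA_0\quad(j\text{ even}),\qquad X_jA_2=v\dn_jA_0\quad(j\text{ odd}).
\end{equation}
By \eqref{UV} and \eqref{ST}, at the same points
\[
(P,W)=\Big(\ell^2V,\ \frac V{\dn_j}\Big)\quad(j\text{ even}),\qquad
(P,W)=\Big(\frac{\lp v\,\ell^2V}{X_j},\ \frac{\lp V}{\dn_j}\Big)
\quad(j\text{ odd}).
\]
So $A_0P-\ell^2A_2W$ vanishes at $z_1,\dots,z_n$, that is,
\begin{equation}\label{syzygy}
A_0P=A_1\Pi+\ell^2A_2W,\qquad \deg A_1\le m .
\end{equation}

Reduce \eqref{syzygy} modulo $P$, square, and multiply by $z$. Since
$\Pi^2=(z-z_n)ST$ and $zW^2=UV$, the result is
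\[
z(z-z_n)A_1^2\,ST\equiv\ell^4A_2^2\,UV \pmod P .
\]
Now insert $T\equiv-\sigma S$ and \eqref{modP}, and cancel $S^2$. This gives
\begin{equation}\label{abel}
\sigma z(z-z_n)A_1^2+\lp^2(z-\zeta_1)(z-\zeta_2)A_2^2=z^{p-1}P(z)L(z)
\end{equation}
for some polynomial $L$. The factor $z$ occurs for $p=2$ because then
$A_2(0)=0$. The left side has degree at most $2m+2=n+p$, so $\deg L\le1$. We
evaluate \eqref{abel} at four points.

\emph{The points $\zeta_1$ and $\zeta_2$.} By \eqref{modP} and \eqref{UV},
$z^{p-1}P$ equals $(\ell z^{p-1}V_0)^2$ at $\zeta_1$ and $z(\ell U_0)^2$ at
$\zeta_2$. These values are nonzero, because $\zeta_1$ and $\zeta_2$ are not
constant. Hence there are $a_1,a_2\in\CC(v)$ with
\begin{equation}\label{L12}
L(\zeta_1)=\sigma\zeta_1(\zeta_1-z_n)a_1^2,\qquad
L(\zeta_2)=\sigma(\zeta_2-z_n)a_2^2 .
\end{equation}

\emph{The point $z_n$.} If $p=1$, then $P=\sigma\Pi_J^2$ and $A_2=\Pi_J$ at
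$z_n$. If $p=2$, then $P=\Pi_J^2$ and, by \eqref{nodes}, $A_2^2=z_n\Pi_J^2$ at
$z_n$. In both cases
\begin{equation}\label{Ln}
L(z_n)=\sigma^{p-2}\lp^2(\zeta_1-z_n)(\zeta_2-z_n).
\end{equation}

\emph{The point $0$.} We claim that
\begin{equation}\label{L0}
L(0)=-\sigma^{p-1}\zeta_1\rho^2 .
\end{equation}
If $p=1$, then $U(0)=0$. So $P(0)=-\lp^2\zeta_2\Pi_J(0)^2$ by \eqref{modP}, and
\eqref{L0} follows. If $p=2$, then $V(0)=0$, and so
\[
S(0)=-T(0),\qquad P(0)=\zeta_1T(0),\qquad \Pi(0)^2=z_nT(0)^2 .
\]
Hence \eqref{syzygy} gives $z_nA_1(0)^2=\zeta_1^2\Phi(0)^2$. Dividing
\eqref{abel} by $z$ and setting $z=0$ gives $-\sigma z_nA_1(0)^2=P(0)L(0)$.
Since $T=\Pi_J^2$, this is \eqref{L0} again.

As $\deg L\le1$, we have $z_nL(\zeta)=\zeta L(z_n)-(\zeta-z_n)L(0)$ for every
$\zeta$. Take $\zeta=\zeta_1$ and $\zeta=\zeta_2$, insert
\eqref{L12}--\eqref{L0}, and use $\zeta_1-z_n=\kappa^2-\sigma$ and
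$\lp^2(\zeta_2-z_n)=\delta^2-\sigma$. We obtain
\begin{align*}
z_n\sigma^{2-p}a_1^2&=\frac{\delta^2-\sigma}{\sigma}+\rho^2=h,\\
z_n\sigma^{2-p}a_2^2&=\frac{(\lp^2-\sigma)(\kappa^2-\sigma)}{\sigma}
+(1-\sigma)\rho^2=\eps^2+(1-\sigma)h .
\end{align*}
The last equality uses
\begin{equation}\label{sum}
\eps^2=(1-\kappa^2)(1-\lp^2)=1+\delta^2-\kappa^2-\lp^2 .
\end{equation}
This proves the lemma.
\end{proof}

\subsection{Reciprocity}
It remains to show that $|h|=\eps$ on the unit circle. We use two classical
facts.

(a) The Legendre curve $\eta^2=\xi(\xi-1)(\xi-t)$ has exactly four points over
the field $\CC(t)$, namely the origin $O$ and the three points of order two. It
is the extremal rational elliptic surface with fibres $I_2,I_2,I_2^*$, see
\cite{MP}.

(b) Let $\eta^2=(\xi-\xi_1)(\xi-\xi_2)(\xi-\xi_3)$ be an elliptic curve over a
field $\mathbb K$ of characteristic zero, with all $\xi_i\in\mathbb K$. Then
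$(\xi,\eta)\mapsto\xi-\xi_1$ is a homomorphism from its $\mathbb K$-points to
$\mathbb K^*/\mathbb K^{*2}$. Here $O$ is sent to $1$, and $(\xi_1,0)$ is sent to
$(\xi_1-\xi_2)(\xi_1-\xi_3)$. This is the $2$-descent map, see
\cite[Section X.1]{Sil}.

\begin{lemma}\label{l:recip}
We have $h(v)h(1/v)=\eps^2$.
\end{lemma}

\begin{proof}
Let $x=x(v)$ and $\xi=(1-\delta v)h$. Then $\xi+x=(1-\delta v)\rho^2$. None of
$\xi$, $\xi+x$, $\xi+\eps^2$ is zero. Indeed, $h=0$ would make $1-\delta/v$ a
square, while $h=\delta/v-1$ or $h=-\eps^2/(1-\delta v)$ would contradict the
fact that $v^ph$ is a square. By Lemma \ref{l:two}, the classes of these three
functions modulo squares in $\CC(v)$ are
\[
v^p(1-\delta v),\qquad 1-\delta v,\qquad v^p .
\]
Their product is trivial. So $\xi$ is the first coordinate of a point $Q$ over
$\CC(v)$ on the curve
\[
\eta^2=\xi(\xi+x)(\xi+\eps^2).
\]

This curve is defined over $\CC(x)$, and there it is isomorphic to the Legendre
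curve with $t=x/\eps^2$. Let $Q^\sharp$ be the image of $Q$ under $v\mapsto1/v$.
The sum $Q+Q^\sharp$ is defined over $\CC(x)$. By (a) it is one of
\[
O,\qquad(0,0),\qquad(-x,0),\qquad(-\eps^2,0).
\]

By (b), the descent maps $\xi$ and $\xi+\eps^2$ send $Q+Q^\sharp$ to the classes
of $x$ and $1$, respectively. Neither $x$ nor $\eps^2-x$ is a square in
$\CC(v)$, since each has a simple pole at $v=0$. So the first map excludes $O$
and $(-\eps^2,0)$, and the second excludes $(-x,0)$. Hence $Q^\sharp=(0,0)-Q$.
The first coordinate of this point is $\eps^2x/\xi$. Thus
$\eps^2x=\xi(v)\xi(1/v)=x\,h(v)h(1/v)$.
\end{proof}

\begin{proposition}\label{p:square}
Let $F(v)=\rho(1/v)$. There is a monic real divisor $D_1$ of $D$, of some degree
$k_1\le k$, such that
\[
F^2=1-\delta v+\eps v^p\,(D_1/D_1^*)^2,\qquad D_1^*(v)=v^{k_1}D_1(1/v).
\]
\end{proposition}

\begin{proof}
Let $\Theta(v)=h(1/v)/\eps=(F^2-1+\delta v)/\eps$. By Lemma \ref{l:recip},
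$\Theta(v)\Theta(1/v)=1$. Since $M$ is invertible, $\deg D^*=k$. Hence Lemma
\ref{l:interp} gives $\Theta=O(v^p)$ at infinity, and so the order of $\Theta$
at $0$ is at most $p$. This order is positive because $F(0)=1$, and it has the
parity of $p$ by Lemma \ref{l:two}. It is therefore equal to $p$.

Let $D_1^*$ be the denominator of $F$ in lowest terms, normalized by
$D_1^*(0)=1$. It divides $D^*$. The finite poles of $\Theta$ are the zeros of
$(D_1^*)^2$, and the zeros of $\Theta$ other than $0$ are their reciprocals.
Hence $\Theta=\pm v^p(D_1/D_1^*)^2$. The sign is positive, because $\Theta>0$
for large real $v$.
\end{proof}

\section{Proof of the main theorem}\label{s:proof}

We argue by induction on $n$. The induction hypothesis is used only in
Subsection \ref{ss:short}, and only when $k\ge1$.

\subsection{Short intervals}\label{ss:short}
Let $\tau\to i\infty$ along the imaginary axis. Then
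$\kappa\sim4e^{i\pi\tau/2}$, $\ell\sim4e^{i\pi n\tau/2}$ and $\mu\to n$, and $H$
has a finite limit. Consequently
\begin{equation}\label{small}
M\to0,\qquad\delta\to0,\qquad\eps\sim4(\delta/4)^n .
\end{equation}
For large $\operatorname{Im}\tau$, the quotient $D_1/D_1^*$ in Proposition
\ref{p:square} is thus a Blaschke product of degree $k_1$. Moreover $F$ has no
zeros in the closed unit disk, because $\delta+\eps<1$. Lemma \ref{verify} gives
$\eps=e_{n_1}(\delta)$ with $n_1=2k_1+p$.

For each $n_1<n$, the induction hypothesis and \eqref{small}, with $n_1$ in
place of $n$, show that $e_{n_1}(\delta)\sim4(\delta/4)^{n_1}$ as $\delta\to0$.
This is incompatible with $\eps\sim4(\delta/4)^n$. Hence $D_1=D$ for all
sufficiently large imaginary $\tau$, and for these $\tau$
\begin{equation}\label{key}
(1-\delta v)D^*(v)^2+\eps v^pD(v)^2=N(v)^2,\qquad \deg N\le m,\quad N(0)=1 .
\end{equation}

This identity extends to all $\tau$. Indeed, the left side has constant term
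$1$, and the Taylor coefficients of its square root are polynomials with
rational coefficients in $\delta$, $\eps$ and the coefficients of $D$. They are
therefore holomorphic in $\tau$. Those of index greater than $m$ vanish on a
ray, hence identically. So \eqref{key} holds in the whole upper half-plane, with
$N$ holomorphic in $\tau$. Also, $N$ is real whenever $\delta$, $\eps$ and $D$
are real.

\subsection{Continuation}
Call $\tau$ \emph{admissible} if $0<\delta\le1$, $\eps>0$ and $D$ is real. Call
it \emph{good} if, in addition, $D^*$ and $N$ have no zeros in the closed unit
disk. All sufficiently large imaginary $\tau$ are good. At a good point, Lemma
\ref{verify} applies with $B=D/D^*$ and $F=N/D^*$.

\begin{lemma}\label{l:cont}
If a connected set of admissible points contains a good point, then all its
points are good. At a good point, the zeros $v_j$ of $D$ are simple and lie in
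$(0,\delta)$, and the finite poles of the best approximant on $\Delta_\delta$
are the numbers $x(v_j)$.
\end{lemma}

\begin{proof}
The good points form a relatively open set. Let $\tau_*$ be an admissible limit
of good points, with parameters $\delta_*$ and $\eps_*$. By Hurwitz's theorem,
at $\tau_*$ the polynomials $D^*$ and $N$ have no zeros in the open disk. Since
$D$ is real, its zeros on the circle cancel in $D/D^*$. So $D/D^*$ is a Blaschke
product of some degree $k_1\le k$, and Lemma \ref{verify} gives
$\eps_*=e_{2k_1+p}(\delta_*)$.

The function $e_n$ is upper semicontinuous, because the error of a fixed
approximant depends continuously on the interval. Hence
$\eps_*\le e_n(\delta_*)$, and the strict inequality in Proposition \ref{foster}
forces $k_1=k$. So $D^*$ has no zeros on the circle. By Lemma \ref{verify},
neither has $N$. Thus $\tau_*$ is good, which proves the first assertion.

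At a good point, every finite pole of $R=F(v)F(1/v)$ is of the form $x(v_j)$
with $0<|v_j|<1$. By Proposition \ref{foster} there are $k$ such poles, and they
are distinct and negative. For $|v|<1$, the value $x(v)$ is negative exactly
when $0<v<\delta$. This proves the second assertion.
\end{proof}

The whole imaginary axis is admissible, and hence good. To reach the circular
part of $\Gamma_n$ we use the involution $\hat\tau=-1/(n\tau)$. From
$\kappa(-1/\tau)=\kp(\tau)$ we get
\begin{equation}\label{fricke}
\kappa(\hat\tau)=\lp(\tau),\quad \lp(\hat\tau)=\kappa(\tau),\quad
\kp(\hat\tau)=\ell(\tau),\quad \ell(\hat\tau)=\kp(\tau).
\end{equation}
Thus $\delta$ and $\eps$ are invariant. For imaginary $\tau$, the good points
$\tau$ and $\hat\tau$ solve the same approximation problem. Its solution is
unique, and by Lemma \ref{l:cont} its poles determine $D$. Hence
$D(v;\hat\tau)=D(v;\tau)$ on the imaginary axis, and by analyticity for all
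$\tau$.

On the circle $|\tau|=n^{-1/2}$ we have $\hat\tau=-\bar\tau$. A holomorphic
function $f$ that is real on the imaginary axis satisfies
$f(-\bar\tau)=\overline{f(\tau)}$. So $D$ is real on this circle, and
\eqref{fricke} gives
\begin{equation}\label{arc}
\delta=|\kappa|^2>0,\qquad \eps=|\ell|^2>0 .
\end{equation}

We now recall the mapping properties of the modular function $\kappa^2$, see
\cite[Chapter 7]{Ahl}. It is injective on
\[
\mathcal F=\{\tau:\ \operatorname{Im}\tau>0,\ |\re\tau|<1,\ |\re\tau|<|\tau|^2\},
\]
and it maps the right half of $\mathcal F$ onto the upper half-plane. Since
$\kappa^2(\tau/(1-\tau))=1/\kappa^2(\tau)$, reflection in the circle
$|\tau-1|=1$ corresponds to reflection in the unit circle. The part of the right
half of $\mathcal F$ with $|\tau-1|>1$, which reaches $i\infty$, is mapped into
the unit disk.

On the arc of $\Gamma_n$ we have $|\tau-1|^2=1+\frac1n-2\re\tau\ge1$, with
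equality only at $\tau_n$. Hence $\delta\le1$ there, and $\delta(\tau_n)=1$. So
all points of $\Gamma_n$ are admissible, and therefore good. By continuity,
$\delta$ takes every value in $(0,1]$ on $\Gamma_n$.

Suppose that $\tau,\tau'\in\Gamma_n$ give the same $\delta$. Then they give the
same $\eps=e_n(\delta)$. By \eqref{sum} and $\delta^2=\kappa^2\lp^2$, they also
give the same unordered pair
$\{\kappa^2,\lp^2\}=\{\kappa^2(\tau),\kappa^2(\hat\tau)\}$. Both $\Gamma_n$ and
its image under the involution lie in $\mathcal F$. Hence $\tau'=\tau$ or
$\tau'=\hat\tau$. But $\hat\tau\in\Gamma_n$ only for $\tau=i/\sqrt n$, where
$\hat\tau=\tau$. So the root of \eqref{scalar} is unique. Statements (i)--(iii)
now follow from Lemmas \ref{verify} and \ref{l:cont}.

\subsection{The coefficients}
Since $B(1/v)=1/B(v)$, equation \eqref{square} gives
\begin{equation}\label{R2}
R(x(v))^2=\big(1-\delta v+\eps v^pB(v)^2\big)
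\Big(1-\frac\delta v+\frac{\eps}{v^pB(v)^2}\Big).
\end{equation}
The form \eqref{pf} and the signs of its coefficients are known from Proposition
\ref{foster}. By Lemma \ref{l:cont}, $\omega_j=-x(v_j)$. The residue of $R$ at
$-\omega_j$ is $-c_j\omega_j$. Comparing the leading terms in \eqref{R2} as
$v\to v_j$, we get
\[
c_j\omega_j=\frac{|x'(v_j)|}{|B'(v_j)|}
\Big(\frac{\eps(1-\delta v_j)}{v_j^p}\Big)^{1/2}.
\]
Here
\[
x'(v_j)=\frac{\delta(1-v_j^2)}{v_j^2},\qquad
|B'(v_j)|=\frac1{1-v_j^2}\prod_{i\ne j}\frac{|v_i-v_j|}{1-v_iv_j},
\]
and the formula for $c_j$ follows. Setting $v=\delta$ in \eqref{R2} gives
$c_0=R(0)$. For $p=2$, letting $v\to0$ and using $x\sim-\delta/v$ gives
$c_\infty$. This completes the proof of Theorem \ref{main}.\qed

\section{Implementation and examples}\label{s:impl}

\subsection{The P-BURA method on the spectral interval}
The coefficients are obtained in three steps.
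\begin{enumerate}
\item Solve \eqref{scalar}. Bisection suffices, since $\delta$ is continuous and
injective, hence monotone, along $\Gamma_n$. For $a=0$ take $\tau=\tau_n$.
\item Compute the eigenvalues of the matrix \eqref{M}.
\item Apply Theorem \ref{main}(iv).
\end{enumerate}

\begin{corollary}
Let $\At$ be symmetric with spectrum in $[\lambda_1,\lambda_N]$, where
$0<\lambda_1<\lambda_N$. Apply Theorem \ref{main} with $m=k$,
$a=\lambda_1/\lambda_N$ and $b=1$, and put
\[
\widetilde w_h=\frac{s}{\sqrt{\lambda_1}}\Big(c_0\widetilde f_h+
\sum_{j=1}^kc_j\lambda_1\big(\lambda_1\Id+s^2\omega_j\At\big)^{-1}
\widetilde f_h\Big).
\]
Then
\[
\|\At^{-1/2}\widetilde f_h-\widetilde w_h\|_{2}\le
\tfrac12\big(\lambda_1^{-1/2}+\lambda_N^{-1/2}\big)\,\kp\ell\,
\|\widetilde f_h\|_{2}.
\]
No function of type $(k,k)$ gives a smaller constant for all such matrices. If
$\At$ is an $M$-matrix and $\widetilde f_h\ge0$, then $\widetilde w_h\ge0$.
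\end{corollary}

\begin{proof}
We have $\widetilde w_h=\lambda_1^{-1/2}r(\lambda_1\At^{-1})\widetilde f_h$. The
bound follows from the spectral theorem, as in \cite{HLMMP}. Scalar matrices
show that it cannot be improved. Positivity holds because all coefficients and
shifts are positive.
\end{proof}

\begin{remark}
Fix $0<a<b$ and let $n\to\infty$. Let $\tau_Z$ be Zolotarev's parameter,
described in Subsection \ref{ss:main}. Near $\tau_Z$ the difference $1-\lp$ is
exponentially small in $n$, so the root of \eqref{scalar} satisfies
$n(\tau-\tau_Z)\to0$. Hence $E_{m,k}[a,b]\sim(ab)^{1/4}\ell(\tau_Z)$. The
absolute error of Zolotarev's function is $\sqrt b\,\ell(\tau_Z)$. In the matrix
setting it is thus asymptotically larger than the optimum by the factor
$(\lambda_N/\lambda_1)^{1/4}$.
\end{remark}

\subsection{The interval $[0,1]$ and the function $|x|$}
For $[a,b]=[0,1]$ and $m=k$, Theorem \ref{main} gives the function $r_{1/2,k}$
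in \eqref{pbura}. Its poles are $-(1-v_j)^2/(4v_j)$, where the $v_j$ are the
eigenvalues of $M(\tau_n)$. By uniqueness, best approximants of $|x|$ on
$[-1,1]$ are even. Hence $r_{1/2,k}(x^2)$ is the best approximant of $|x|$ of
type $(2k,2k)$, and also of type $(2k+1,2k+1)$.

\begin{corollary}
Let $[a,b]=[0,1]$ and $m\in\{k,k+1\}$, and write the best approximant in lowest
terms with a monic denominator. Its coefficients lie in an abelian extension of
$\mathbb Q(\sqrt{1-4n})$. In particular they are expressible by radicals.
\end{corollary}

\begin{proof}
The function $\eps$ and the entries of $M$ are rational expressions of weight
zero in theta constants with rational characteristics, taken at $\tau$ and
$n\tau$. They are therefore modular functions for a congruence subgroup, with
Fourier coefficients in a cyclotomic field. By the main theorem of complex
multiplication \cite[Theorem 6.31]{Shim}, a finite value of such a function at
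an imaginary quadratic point $\tau_n$ lies in an abelian extension of
$\mathbb Q(\tau_n)$.

By Subsection \ref{ss:short}, the coefficients of $N$ lie in the field generated
by these values. It remains to note that
\[
R(x)=\frac{N(v)N(1/v)}{D^*(v)D^*(1/v)},\qquad v+\frac1v=2-x,
\]
and that $r(t)=\frac12R(4t)$.
\end{proof}

\subsection{Examples}
The following examples allow a direct check of \eqref{key}. They are not used in
the proofs.

\smallskip
\paragraph{\it Example 1}
For type $(2,1)$ we have $n=4$. At $\tau=i/2$,
\[
\delta=12\sqrt2-16,\qquad\eps=17-12\sqrt2,\qquad M=2-\sqrt2 ,
\]
and \eqref{key} holds with $N=1-(5\sqrt2-6)v+(3-2\sqrt2)v^2$.

\smallskip
\paragraph{\it Example 2}
Take type $(2,2)$ and $\tau=i/\sqrt5$, which corresponds to
$b/a\approx1.97\cdot10^4$. Then $\delta\approx0.985868$, $\eps\approx0.014132$,
and
\[
D\approx v^2-0.931481\,v+0.119726,\qquad N\approx1-1.424314\,v+0.455961\,v^2 .
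\]

\smallskip
\paragraph{\it Example 3}
For type $(2,2)$ on $[0,1]$ we have $\tau=(1+i\sqrt{19})/10$, $\delta=1$ and
$\eps\approx0.017003$. The matrix $M$ is complex, but its characteristic
polynomial is real:
\[
D\approx v^2-0.96378\,v+0.13040,\qquad N\approx1-1.46364\,v+0.48536\,v^2 .
\]
The poles of $r_{1/2,2}$ are approximately $-0.01236$ and $-1.076$.

\smallskip
\paragraph{\it Example 4}
We compare with the Remez computations in \cite{HLMMP}. By \eqref{arc},
$E_{m,k}[0,1]=\frac12|\kappa(n\tau_n)|^2$. The nome of $n\tau_n$ is $iq$, where
$q=e^{-\pi\sqrt{n-1/4}}$. Jacobi's product for the modulus gives
\[
E_{m,k}[0,1]=8q\prod_{j\ge1}\big(1+q^{4j-2}\big)^{-12}.
\]
Table \ref{tab} shows agreement in all the digits reported there.

\begin{table}[h]
\caption{The error $E_{k,k}[0,1]$ from Theorem \ref{main} and from
\cite[Table 1]{HLMMP}.}\label{tab}
\centering
\begin{tabular}{|c|c|c|}
\hline
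$k$&closed form&Remez algorithm\\ \hline
5&2.68957e-4&2.6896e-4\\
6&1.07471e-4&1.0747e-4\\
7&4.60366e-5&4.6037e-5\\
8&2.08516e-5&2.0852e-5\\
9&9.88934e-6&9.8893e-6\\
10&4.87596e-6&4.8760e-6\\ \hline
\end{tabular}
\end{table}

\section{Concluding remarks}
For $\alpha=1/2$ and the types $(k,k)$ and $(k+1,k)$, the min-max problem behind
the BURA methods reduces, on every interval, to one monotone scalar equation and
one linear eigenvalue problem of size $k$. These two steps give the error, the
shifts and the weights.

The argument is specific to the square root. It rests on the fact that
$\sqrt x$ is the modulus of a linear function on the unit circle, and we make no
claim for other exponents or other types. The formulas are exact, but we have
not analyzed their evaluation in floating point arithmetic. This is of most
interest on the circular part of $\Gamma_n$, where $M$ is complex symmetric.

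\end{document}
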